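\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterization of Switching-Robust Output Weights for TCL Populations Governed by Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Laparra, Zhu, and Li regulate a population of thermostatically controlled loads (TCLs) by input-output linearization of a pair of Fokker-Planck equations. Their output is the power consumption weighted by an affine function of the temperature, chosen for tractability. This paper asks which weights give stable internal dynamics when, as in their analysis, the switching flow is a prescribed bounded input. Among $C^2$ weights with nonvanishing derivative, it is shown that all bounded nonnegative regimes with ON mass bounded away from zero are stable, for all switching flows, if and only if the weight is affine. For an affine weight, nonnegative ON distributions with equal masses and outputs contract in the Wasserstein-1 distance as long as they exist. The rate is the reciprocal of the thermal time constant, and no better rate holds uniformly in the flow. For every other weight and every gain, some smooth periodic flow produces an instability that is arbitrarily fast and invisible in the output. Without switching, the nonnegative solutions of the zero dynamics are global and converge exponentially for every weight in the class.
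\end{abstract}

\section{Introduction}\label{Sec: Introduction}
A large population of thermostatically controlled loads (TCLs) can be described by two Fokker-Planck equations, one for the temperatures of the running loads and one for those of the idle loads \cite{Malhame}. Its consumption can be steered by moving the common set-point \cite{Callaway}. In the model of Zheng, Laparra, Zhu, and Li \cite{Zheng}, the loads may switch at any temperature. The resulting flow $\delta(x,t)$ is not measured, and it is treated as a bounded disturbance. The set-point does not appear in the derivative of the total power, so the output is taken to be $\int hw\,\dd x$, where $w$ is the ON distribution and $h$ is a weight. This output is then linearized by feedback.

The weight in \cite{Zheng} is affine. The authors explain that this choice is made mainly to keep the analysis manageable, and that the weight may be selected and tuned by the designer. The stability result they prove for the internal dynamics is an $L^1$ bound, under a hypothesis which amounts to $\delta$ being integrable over the infinite horizon. An affine weight is kept in \cite{Zheng2}, and a different output is introduced for a deadband model in \cite{Zhang}.

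The question studied here is how much freedom the designer really has: \emph{for which weights are the internal dynamics stable, whatever the switching flow?} We consider all $C^2$ weights whose derivative does not vanish, which is the condition for the feedback to be uniformly nonsingular on nonnegative distributions. The answer is that the affine weights have this property and no others do.

The closest mathematical work concerns Fokker-Planck equations with a prescribed mean, which arise in battery models and correspond to an affine $h$ and $\delta=0$. Global well-posedness on an interval is proved in \cite{Dreyer}. The associated reflected diffusion is studied in \cite{Coghi} by a coupling argument, in which the common drift acts as an orthogonal projection in $L^2$. On the line, a gradient flow structure and exponential convergence are established in \cite{Eberle}. More general constraints are considered in \cite{Assadek}, with a multiplier that acts along the gradient of the constraint so that the gradient structure is retained. None of these equations has a source term. In our problem the source is arbitrary, and the control is uniform in space whatever the weight, so neither the projection argument nor the gradient structure is available.

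We work instead with cumulative distributions, a device used for uniqueness in \cite[Remark~3.5]{Eberle}. For an affine weight, the difference of two cumulative distributions evolves like a signed density of particles that are restarted inside the interval when they reach its ends. Such diffusions with jumps from the boundary have been studied for their own sake \cite{BenAri,Kolb}. Wasserstein contraction for monotone drifts without feedback is also known, see \cite{Natile}. To our knowledge, neither the contraction under feedback with an arbitrary source nor its converse has been obtained before.

The contributions are the following, for weights in the above class and prescribed flows:
\begin{itemize}
\item for affine weights, a Wasserstein-1 estimate between nonnegative solutions of equal mass, with constants independent of the flow and the diffusion, and exponential stability of all operating regimes in the uniform norm;
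\item for every non-affine weight, every gain, and every demand, the construction of positive periodic regimes with arbitrarily large growth exponents;
\item optimality of the affine contraction estimate for the drift of \cite{Zheng}, at every value of the diffusion coefficient;
\item in the absence of switching, global existence and exponential convergence of the nonnegative solutions of the zero dynamics, for all weights in the class.
\end{itemize}

Section~\ref{Sec: Model} describes the model and the feedback. Section~\ref{Sec: WP} gives the local existence theory. The main results are in Section~\ref{Sec: Stability}, and Section~\ref{Sec: Conclusion} concludes. The constructions are carried out in the appendix.

\textbf{Notations:} The temperature range is rescaled to $I=[0,1]$. We write $\int f=\int_0^1f\,\dd x$, $[f]=f(1)-f(0)$, and $\|f\|_p=\|f\|_{L^p(I)}$. If $\int f=0$, let
\begin{equation*}
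\|f\|_*=\int_0^1\Big|\int_0^xf(\xi)\,\dd\xi\Big|\,\dd x .
\end{equation*}
For nonnegative $w,\bar w$ of equal mass, $\|w-\bar w\|_*$ is their Wasserstein-1 distance. The letter $C$ denotes positive constants that may change from line to line.

\section{Model and Control Law}\label{Sec: Model}
\subsection{Controlled PDE Model}
The distributions $w$ and $v$ of the ON and OFF loads satisfy
\begin{subequations}\label{eq: model}
\begin{align}
w_t&=\big(\beta w_x-(\alpha_1(x)-u(t))w\big)_x+\delta(x,t),\label{eq: w}\\
v_t&=\big(\beta v_x-(\alpha_0(x)-u(t))v\big)_x-\delta(x,t),\label{eq: v}
\end{align}
\end{subequations}
with initial data $w^0,v^0$. The two fluxes in parentheses vanish at $x=0$ and $x=1$. The control $u$ is the velocity of the set-point. Throughout the paper,
\begin{equation*}
\beta>0,\qquad \alpha_0,\alpha_1\in C^\infty(I),\qquad \alpha_0',\alpha_1'\le-\kappa<0,\qquad \delta\in L^\infty(I\times(0,\infty)).
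\end{equation*}
In \cite{Zheng} one has $\alpha_0'=\alpha_1'=-\kappa$, where $1/\kappa$ is the thermal time constant. As in the analysis of \cite{Zheng}, the flow $\delta$ is a prescribed function and does not react to perturbations of the state.

\subsection{Linearizing Control for a General Weight}
The ON mass and the output are $m(t)=\int w$ and $y(t)=\int hw$. A weight $h\in C^2(I)$ is called \emph{admissible} if $g:=h'$ has no zero on $I$. Equivalently, there is $c>0$ such that $|\int gw|\ge c\int w$ for all $w\ge0$. For $f\in C(I)$ set
\begin{equation*}
\ell(f)=\int(\beta g'+\alpha_1g)f-\beta[gf].
\end{equation*}
Integration by parts gives $\dot y=\ell(w)-u\int gw+\int h\delta$. For a demand $y_d\in\mathbb R$ and a gain $k_0>0$, the linearizing control is therefore
\begin{equation}\label{eq: u}
u=\frac{\ell(w)+k_0(y-y_d)}{\int gw},
\end{equation}
and it yields
\begin{equation}\label{eq: ode}
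\dot m=\int\delta,\qquad \dot y=-k_0(y-y_d)+\int h\delta .
\end{equation}
For affine $h$, this is the control of \cite{Zheng}. Since \eqref{eq: u} is unchanged when $(h,y_d)$ is replaced by $(-h,-y_d)$, we assume from now on that $h$ is admissible and $g>0$.

\section{Well-posedness of the Closed-loop System}\label{Sec: WP}
Let $S_D$ and $S_N$ be the Dirichlet and Neumann semigroups of $\beta\partial_x^2$ on $I$, and let $K(t)=\partial_xS_D(t)$. The method of images gives
\begin{equation}\label{eq: heat}
\|S_N(t)f\|_\infty\le\|f\|_\infty,\qquad \|K(t)f\|_\infty\le Ct^{-\frac12-\frac1{2p}}\|f\|_p\quad(1\le p\le\infty).
\end{equation}
Also $K(t)f=S_N(t)f'$ if $f\in C^1(I)$ vanishes at both ends. A \emph{solution} is a pair $(w,v)$, continuous in $t$ with values in $C(I)^2$, such that $\int gw>0$,
\begin{equation}\label{eq: mild}
w(t)=S_N(t)w^0+\int_0^t\Big(S_N(t-s)\delta(s)-K(t-s)\big((\alpha_1-u(s))w(s)\big)\Big)\dd s
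\end{equation}
with $u$ given by \eqref{eq: u}, and $v$ satisfies the analogous formula. Classical solutions with $\int gw>0$ are solutions in this sense.

\begin{proposition}\label{prop: local}
Let $w^0,v^0\in C(I)$ with $\int gw^0>0$. There is a unique maximal solution, and it can be continued as long as $\|w\|_\infty$ and $1/\int gw$ stay bounded. The data $w^0$ whose solutions exist on $[0,t]$ form an open subset of $C(I)$, on which $w^0\mapsto w(t)$ is smooth. Moreover, \eqref{eq: ode} holds, and $F(x,t)=\int_0^xw$ satisfies
\begin{equation}\label{eq: F}
F_t=\beta F_{xx}-(\alpha_1-u)F_x+\int_0^x\delta,\qquad F(0,t)=0,\quad F(1,t)=m(t).
\end{equation}
\end{proposition}
\begin{proof}
The functional $\ell$ is bounded on $C(I)$. Hence $w\mapsto(\alpha_1-u)w$ is smooth, with bounded derivatives, on each convex set $\{\|w\|_\infty<R,\ \int gw>1/R\}$. By \eqref{eq: heat} with $p=\infty$, the contraction principle with parameters applies to \eqref{eq: mild}, on a time interval controlled by $\|w^0\|_\infty$ and $1/\int gw^0$. This gives existence, uniqueness, continuation, and smooth dependence. The equation for $v$ is then linear.

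Integrating \eqref{eq: mild} in $x$ shows that $\dot m=\int\delta$, and that $F-xm$ solves a Dirichlet heat equation with bounded right-hand side. By \cite[Chap.~IV]{LSU}, $F$ belongs to $W^{2,1}_p$ for all $p<\infty$, up to the boundary and locally in $t>0$, and \eqref{eq: F} holds. Differentiating $y=h(1)m-\int gF$ gives the second identity in \eqref{eq: ode}.
\end{proof}

\begin{remark}
We do not use the global existence statement \cite[Theorem~1]{Zheng}, which needs a restriction on $y_d$. Indeed, if $\delta=0$ and $w^0\ge0$, then $y$ stays in $[mh(0),mh(1)]$, whereas \eqref{eq: ode} drives it to $y_d$. Below, global existence is either proved or explicitly assumed.
\end{remark}

Let $w,\bar w$ be two solutions of equal mass, with controls $u,\bar u$ and flows $\delta,\bar\delta$. Put
\begin{equation*}
z=\int_0^x(w-\bar w),\qquad q=u-\bar u,\qquad D=\int_0^x(\delta-\bar\delta).
\end{equation*}
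Then $\|z\|_1=\|w-\bar w\|_*$ and $y-\bar y=-\int gz$. By \eqref{eq: F},
\begin{equation}\label{eq: z}
z_t=\beta z_{xx}-(\alpha_1-u)z_x+q\bar w+D,\qquad z(0,t)=z(1,t)=0 .
\end{equation}
We need the classical $L^1$ inequality of Kato type, with its boundary terms retained.

\begin{lemma}\label{lem: Kato}
Let $z\in C([0,T];C^1(I))$ vanish at $x=0,1$ and solve $z_t=\beta z_{xx}-bz_x+f$, where $b,b_x,f$ are bounded. Then for a.e.\ $t$,
\begin{equation*}
\frac{\dd}{\dd t}\|z\|_1\le-\beta\big(|z_x(0,t)|+|z_x(1,t)|\big)+\int b_x|z|+\|f\|_1 .
\end{equation*}
\end{lemma}
\begin{proof}
Since $z\in W^{2,1}_2$ locally in $t>0$, the norm $\|z\|_1$ is locally absolutely continuous, with derivative $\int\sgn(z)z_t$. Each component $(x_1,x_2)$ of $\{z(\cdot,t)\ne0\}$ contributes $-|z_x(x_1)|-|z_x(x_2)|$ to $\int\sgn(z)z_{xx}$. An end of $I$ at which $z_x\neq0$ is an end of such a component. Finally, $-\int b\sgn(z)z_x=\int b_x|z|$.
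\end{proof}

\section{Stability Analysis}\label{Sec: Stability}
An \emph{operating regime} for a flow $\delta$ is a global solution $(\bar w,\bar v)$ that is nonnegative and bounded, with $\inf_t\int\bar w>0$. Differences of ON masses and of OFF masses are conserved. We therefore call a solution a \emph{perturbation} of the regime if it has the same flow and the same initial ON and OFF masses. Set
\begin{equation*}
\mathcal D(t)=\|w(t)-\bar w(t)\|_\infty+\|v(t)-\bar v(t)\|_\infty .
\end{equation*}
The regime is \emph{stable} if, for every $r>0$, all perturbations with sufficiently small $\mathcal D(0)$ are global and satisfy $\sup_t\mathcal D(t)<r$.

\begin{theorem}\label{thm: main}
Fix $\beta,\alpha_0,\alpha_1,k_0,y_d$, and an admissible weight $h$. All operating regimes of all bounded flows $\delta$ are stable if and only if $h$ is affine.
\end{theorem}

Sufficiency follows from Theorem~\ref{thm: uniform} below, and necessity from Theorem~\ref{thm: unstable}.

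\subsection{Affine Weights}
The difficulty in \eqref{eq: z} is that $q$ contains the boundary values of $z_x$, which are not controlled by $\|z\|_1$. For an affine weight they are absorbed exactly by the boundary terms of Lemma~\ref{lem: Kato}. Let $\lambda_0=\min\{\kappa,k_0\}$.

\begin{theorem}\label{thm: contraction}
Let $h$ be affine. Let $w,\bar w$ be solutions on $[0,T]$ with flows $\delta,\bar\delta$, such that $\int w=\int\bar w$ and $\bar w\ge0$ on $[0,T]$. Then for $t\in[0,T]$,
\begin{equation}\label{eq: ISS}
\|w(t)-\bar w(t)\|_*\le2\e^{-\lambda_0t}\|w^0-\bar w^0\|_*+2\int_0^t\e^{-\lambda_0(t-s)}\|\delta(s)-\bar\delta(s)\|_*\,\dd s .
\end{equation}
If in addition $\delta=\bar\delta$ and $y(0)=\bar y(0)$, then
\begin{equation}\label{eq: contraction}
\|w(t)-\bar w(t)\|_*\le\e^{-\kappa t}\|w^0-\bar w^0\|_* .
\end{equation}
\end{theorem}
\begin{proof}
Let $\zeta=\int z$ and $a=-\alpha_1'-\kappa\ge0$. Since $g$ is constant, \eqref{eq: ode} gives $\dot\zeta=-k_0\zeta+\int D$. Comparing this with the integral of \eqref{eq: z} over $I$, we find
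\begin{equation}\label{eq: q}
qm=(\kappa-k_0)\zeta+\int az-\beta[z_x].
\end{equation}
Because $\bar w\ge0$, we have $\|q\bar w\|_1=|q|m$. Lemma~\ref{lem: Kato} and \eqref{eq: q} now yield
\begin{align*}
\frac{\dd}{\dd t}\|z\|_1&\le-\beta\big(|z_x(0,t)|+|z_x(1,t)|\big)-\kappa\|z\|_1-\int a|z|+|q|m+\|D\|_1\\
&\le-\kappa\|z\|_1+|\kappa-k_0|\,|\zeta|+\|D\|_1 .
\end{align*}
Under the additional hypotheses, $D=0$ and $\zeta\equiv0$, which proves \eqref{eq: contraction}.

In general $|\zeta|\le\|z\|_1$. If $k_0\le\kappa$, the right-hand side is at most $-k_0\|z\|_1+\|D\|_1$. If $k_0>\kappa$, we add the inequality $\frac{\dd}{\dd t}|\zeta|\le-k_0|\zeta|+\|D\|_1$ and obtain
\begin{equation*}
\frac{\dd}{\dd t}\big(\|z\|_1+|\zeta|\big)\le-\kappa\big(\|z\|_1+|\zeta|\big)+2\|D\|_1 .
\end{equation*}
In both cases \eqref{eq: ISS} follows.
\end{proof}

The constants in \eqref{eq: ISS} stay bounded as $k_0\to\infty$, so a high gain causes no peaking in this norm. We next pass to the uniform norm and include the OFF state.

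\begin{theorem}\label{thm: uniform}
Let $h$ be affine, let $(\bar w,\bar v)$ be an operating regime, and let $0<\lambda<\lambda_0$.
\begin{enumerate}
\item[(i)] There are $r,C>0$ such that every perturbation with $\mathcal D(0)\le r$ is global and satisfies $\mathcal D(t)+|u(t)-\bar u(t)|\le C\e^{-\lambda t}\mathcal D(0)$.
\item[(ii)] Every global perturbation with $w\ge0$, of any size, satisfies $\mathcal D(t)+|u(t)-\bar u(t)|=O(\e^{-\lambda t})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d(t)=\|z_x(t)\|_\infty=\|w(t)-\bar w(t)\|_\infty$. The control $\bar u$ is bounded, and \eqref{eq: q} gives $|q|\le Cd$. Thus $\|z_t-\beta z_{xx}\|_\infty\le Cd(1+d)$ by \eqref{eq: z}. Duhamel's formula and \eqref{eq: heat} give, for $0<\tau\le t$ and $p\in\{1,\infty\}$,
\begin{equation}\label{eq: smoothing}
d(t)\le C_0\tau^{-\frac12-\frac1{2p}}\|z(t-\tau)\|_p+C_0\tau^{\frac12}\sup_{[t-\tau,t]}d(1+d).
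\end{equation}
When $\tau=t$, the first term can be replaced by $d(0)$.

\textbf{Step 1: boundedness implies decay.} Suppose $d\le M$ on $[0,T]$. Fix $\tau\in(0,1]$ with $C_0\tau^{1/2}(1+M)\e^{\lambda}\le\frac12$, and let $N=\max_{[0,T]}\e^{\lambda t}d(t)$. For $t\ge\tau$, use \eqref{eq: smoothing} with $p=1$ together with \eqref{eq: ISS}. For $t<\tau$, use the variant starting from $d(0)$. This gives $N\le Cd(0)+N/2$, so
\begin{equation}\label{eq: decay}
d(t)\le C_M\e^{-\lambda t}d(0)\quad\text{on }[0,T],
\end{equation}
where $C_M\ge1$ does not depend on $T$.

The function $\tilde z=\int_0^x(v-\bar v)$ vanishes at both ends and solves $\tilde z_t=\beta\tilde z_{xx}-(\alpha_0-u)\tilde z_x+q\bar v$. Since $\lambda<\kappa$, Lemma~\ref{lem: Kato} and \eqref{eq: decay} give $\|\tilde z(t)\|_1\le C\e^{-\lambda t}\mathcal D(0)$. Also $\|\tilde z_t-\beta\tilde z_{xx}\|_\infty\le C(\|\tilde z_x\|_\infty+d)$. The same Duhamel argument therefore gives $\|\tilde z_x(t)\|_\infty\le C\e^{-\lambda t}\mathcal D(0)$. It remains to bound $d$ in the two cases.

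\textbf{Step 2: proof of (i).} Take $M=1$ and $r=1/(2C_1)$. By \eqref{eq: decay}, $d\le\frac12$ as long as $d\le1$. By continuity, $d\le\frac12$ on the whole interval of existence. Since $\int gw=g\int\bar w$ is bounded below, the solution is global.

\textbf{Step 3: proof of (ii).} Let $B=\sup\bar w$. Since $w\ge0$, we have $z_x\ge-B$. As $z$ vanishes at both ends, comparison with a triangle gives $\|z\|_\infty^2\le2B\|z\|_1$. Hence $\|z(t)\|_\infty\to0$ by \eqref{eq: ISS}.

If $d$ were unbounded, there would be $t_j\to\infty$ with $d_j:=d(t_j)=\max_{[0,t_j]}d\to\infty$. Apply \eqref{eq: smoothing} at $t_j$ with $p=\infty$ and $\tau^{-1/2}=2C_0(1+d_j)$. This gives $d_j\le o(1)(1+d_j)+d_j/2$, a contradiction.
\end{proof}

\subsection{Non-affine Weights}
\begin{theorem}\label{thm: unstable}
Fix $\beta,\alpha_0,\alpha_1,k_0,y_d$, and an admissible weight $h$ that is not affine. For any $m>0$ and $\gamma>0$, there are $T>0$, a smooth $T$-periodic flow $\delta$, and a $T$-periodic operating regime with $\bar w,\bar v>0$ and $\int\bar w\equiv m$, such that:
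\begin{enumerate}
\item[(i)] the linearized closed-loop system has a Floquet multiplier of modulus greater than $\e^{\gamma T}$;
\item[(ii)] for some $r>0$, there are perturbations with arbitrarily small $\mathcal D(0)$ which satisfy $y\equiv\bar y$ and reach $\|w(t)-\bar w(t)\|_\infty\ge r$.
\end{enumerate}
If $\min_Ig<\max\{g(0),g(1)\}$, the flow and the regime can be taken independent of time. This condition holds for every admissible non-affine weight that is convex or concave.
\end{theorem}

We first identify the linearization. Let
\begin{equation*}
X=\Big\{z\in C^1(I):\ z(0)=z(1)=0,\ \int gz=0\Big\},\qquad\|z\|_X=\|z_x\|_\infty .
\end{equation*}
By \eqref{eq: ode}, a perturbation with $w^0=\bar w^0+z^0_x$ and $z^0\in X$ has $y\equiv\bar y$, and so $z(t)\in X$. For such a perturbation, \eqref{eq: u} gives $q\int gw=\ell(z_x)-\bar u\int gz_x$. By Proposition~\ref{prop: local}, the map $\mathcal P_t:z^0\mapsto z(t)$ is smooth near $0\in X$. By \eqref{eq: z}, its derivative at $0$ is the solution operator of
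\begin{equation}\label{eq: lin}
z_t=\beta z_{xx}-(\alpha_1-\bar u)z_x+q\nu,\qquad z(0,t)=z(1,t)=0,\qquad q=\frac{\ell(z_x)-\bar u\int gz_x}{\int g\nu},
\end{equation}
with $\nu=\bar w$. Here $q(t)$ is the only coefficient that keeps $\int gz$ constant.

Problem \eqref{eq: lin} makes sense for any continuous $\bar u$ and $\nu$ with $\int g\nu>0$. Denote its solution operator on $X$ by $\Phi_{\bar u,\nu}(t)$. For $t>0$ it is compact, by the $W^{2,1}_p$ estimates. It is unchanged when $\nu$ is multiplied by a positive function of $t$.

Call $(\bar u,\nu)$ a \emph{template} if both functions are smooth and $T$-periodic for some $T>0$, and each $\nu(\cdot,t)$ is a probability density supported in a fixed compact subset of $(0,1)$. A template need not obey the feedback law. The first lemma removes this obstacle, and the second provides unstable templates.

\begin{lemma}\label{lem: realization}
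Let $(\bar u,\nu)$ be a template and let $m>0$. There is a sequence of smooth $T$-periodic flows $\delta_n$, with positive $T$-periodic operating regimes $(w_n,v_n)$ of ON mass $m$ and control $\bar u$, such that $\Phi_{\bar u,w_n}(t)\to\Phi_{\bar u,\nu}(t)$ in operator norm for every $t>0$. If the template is independent of time, so are $\delta_n,w_n,v_n$.
\end{lemma}

\begin{lemma}\label{lem: template}
Let $\gamma>0$. In each of the following cases there is a template for which $\Phi_{\bar u,\nu}(T)$ has spectral radius greater than $\e^{\gamma T}$:
\begin{enumerate}
\item[(i)] $g'/g$ is not constant;
\item[(ii)] $\min_Ig<\max\{g(0),g(1)\}$. In this case the template can be taken independent of time.
\end{enumerate}
\end{lemma}

The proofs are given in Appendices~\ref{App: realization}--\ref{App: stationary}.

\begin{remark}
The mechanism in case (i) is a ratchet. Let $z$ consist of a positive and a negative bump that balance in $\int gz$. A quick shift of the set-point moves both bumps and upsets the balance, because $g$ is not an exponential. The feedback restores it by adding mass to $z$ where the ON loads are located. If they sit on the bump that has become too light, that bump grows. On the way back the loads sit on the other bump, which grows in turn.
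\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm: unstable}]
If $g'/g$ is constant, then $g=g(0)\e^{cx}$ with $c\ne0$, and case (ii) of Lemma~\ref{lem: template} applies. So that lemma covers every non-affine weight, and we use case (ii) whenever it is available. The spectral radius is continuous on compact operators. By Lemma~\ref{lem: realization}, for large $n$ the regime $(\bar w,\bar v)=(w_n,v_n)$ is such that $\mathcal P_T'(0)=\Phi_{\bar u,\bar w}(T)$ has spectral radius greater than $\e^{\gamma T}$. This operator is compact, which proves (i).

For (ii) we use the following result \cite[Theorem~5.1.5]{Henry}. Let $\mathcal P$ be a continuous map near the origin of a real Banach space, with $\mathcal P(z)=Lz+O(\|z\|^2)$, where the bounded operator $L$ has spectral radius greater than $1$. Then there is $r>0$ such that some orbits starting arbitrarily close to $0$ reach norm at least $r$. We apply this to $\mathcal P_T$ on $X$, and take $v^0=\bar v^0$.
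\end{proof}

\begin{remark}\label{rem: speed}
The flows in Theorem~\ref{thm: unstable} may be large, and for nearly affine weights the set-point must move fast. To see this, let $h\in C^3(I)$ and put
\begin{equation*}
c=\alpha_1'+\big(\beta g''+(\alpha_1-\bar u)g'\big)/g,\qquad c^*(t)=\max_Ic(\cdot,t).
\end{equation*}
For $z\in X$, \eqref{eq: lin} gives $q\int g\nu=\int(c^*-c)gz-\beta[gz_x]$. Testing \eqref{eq: lin} with $g\sgn(z)$, as in Lemma~\ref{lem: Kato}, then yields $\frac{\dd}{\dd t}\int g|z|\le c^*\int g|z|$ whenever $\nu\ge0$. The linearization therefore decays if $\sup_tc^*<0$.
\end{remark}

\subsection{Optimality of the Contraction Rate}
One might expect diffusion to improve \eqref{eq: contraction}, since $I$ is bounded. A suitable switching flow defeats this, for every $\beta$.

\begin{proposition}\label{prop: sharp}
Let $h$ be affine and $\alpha_1'\equiv-\kappa$. For any $t_1>0$ and $c\in(0,1)$, there are a smooth periodic flow and two solutions of equal masses and outputs, with $w,\bar w>0$ on $[0,t_1]$, such that
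\begin{equation*}
\|w(t_1)-\bar w(t_1)\|_*>c\,\e^{-\kappa t_1}\|w^0-\bar w^0\|_* .
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{App: sharp}.
\end{proof}

\subsection{Operation without Switching}
The last result shows that the distinction made by Theorem~\ref{thm: main} cannot be seen in the zero dynamics with $\delta=0$. For $u\in\mathbb R$, let $\pi_u$ be the probability density on $I$ proportional to $\exp\big(\beta^{-1}\int_0^x(\alpha_1-u)\big)$.

\begin{theorem}\label{thm: noswitch}
Let $h$ be any admissible weight and let $\delta=0$. Suppose that $w^0\in C(I)$, $w^0\ge0$, $m=\int w^0>0$, and $y(0)=y_d$. Then the solution is global, there is a unique $u_*$ with $m\int h\pi_{u_*}=y_d$, and
\begin{equation*}
\|w(t)-m\pi_{u_*}\|_\infty+|u(t)-u_*|=O(\e^{-\kappa t}).
\end{equation*}
\end{theorem}
\begin{proof}
For $t>0$, the $W^{2,1}_p$ regularity of $F$ makes $w$, and hence $u$, locally H\"older continuous. By the Schauder estimates for \eqref{eq: F} (see \cite[Chap.~IV]{LSU}), $F_t$ and $w_x$ are continuous up to the boundary, and $w_{xxx}$ and $w_{xt}$ are continuous in the interior. The maximum principle and Hopf's lemma give $w>0$ on $I$ for $t>0$. Set
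\begin{equation*}
V=F_t/w=\beta(\log w)_x-\alpha_1+u .
\end{equation*}
Then $V$ vanishes at both ends. Since $y\equiv y_d$, also $\int gwV=-\dot y=0$. From $w_t=(wV)_x$ we obtain
\begin{equation}\label{eq: V}
\partial_t(V-u)=\beta V_{xx}+(2V+\alpha_1-u)V_x+\alpha_1'V .
\end{equation}
No derivative of $u$ is needed here.

Let $\omega(t)=\max V-\min V$, which is also the oscillation of $V-u$. If $V(\cdot,t)\not\equiv0$, it takes both signs. It then has a positive maximum and a negative minimum at interior points $x_+$ and $x_-$. By \eqref{eq: V},
\begin{equation*}
\limsup_{s\downarrow0}\frac{\omega(t)-\omega(t-s)}{s}\le\partial_t(V-u)(x_+,t)-\partial_t(V-u)(x_-,t)\le-\kappa\omega(t).
\end{equation*}
The outer inequality is trivial if $V(\cdot,t)\equiv0$. Thus the continuous function $\e^{\kappa t}\omega$ is nonincreasing. It follows that $\|V\|_\infty\le C\e^{-\kappa t}$ from any fixed positive time on.

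The function $\log(w/(m\pi_u))$ has derivative $V/\beta$. It vanishes somewhere, since $w$ and $m\pi_u$ have the same mass. Therefore
\begin{equation}\label{eq: Gibbs}
\big\|\log\big(w/(m\pi_{u(t)})\big)\big\|_\infty\le C\e^{-\kappa t}.
\end{equation}
Let $Y(u)=\int h\pi_u$. Then $Y'=-\beta^{-1}\operatorname{Cov}_{\pi_u}(h,x)<0$, $Y(-\infty)=h(1)$, and $Y(+\infty)=h(0)$. Since $h(0)<y_d/m<h(1)$, the value $u_*$ exists and is unique. By \eqref{eq: Gibbs},
\begin{equation*}
y_d/m-h(0)\le C\big(Y(u)-h(0)\big),\qquad h(1)-y_d/m\le C\big(h(1)-Y(u)\big).
\end{equation*}
Hence $u$ is bounded, and so is $w$. As $\int gw\ge m\min g$, the solution is global. Finally, \eqref{eq: Gibbs} gives $|Y(u)-Y(u_*)|\le C\e^{-\kappa t}$. This proves the estimate for $u$, and the estimate for $w$ follows from \eqref{eq: Gibbs}.
\end{proof}

\section{Conclusion}\label{Sec: Conclusion}
Among admissible weights, the affine weights of \cite{Zheng} are exactly those for which every operating regime is stable under every prescribed bounded switching flow. For them, the thermal time constant sets the worst-case contraction rate. With any other admissible weight, a perturbation can grow while the output and the ON mass, and hence the consumed power, remain those of the unperturbed regime.

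These results concern prescribed flows. If $\delta$ is generated by a switching rule that depends on $(w,v)$, the linearization has additional terms, and Theorem~\ref{thm: main} makes no claim about that closed loop. The size of the smallest flow that destabilizes a given weight is also left open.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem: realization}}\label{App: realization}
\textbf{Step 1: the ON state.} For a distribution $f$ of mass $m$, the feedback \eqref{eq: u} takes the value $\bar u(t)$ exactly when
\begin{equation*}
\Lambda_t(f):=\ell(f)-\bar u(t)\int gf+k_0\int(h-y_d/m)f=0 .
\end{equation*}
This condition is linear in $f$, and we meet it by adding thin boundary layers to $\nu$. Let $E(x,t)=\exp\big(\beta^{-1}\int_0^x(\alpha_1-\bar u(t))\big)$, which has zero flux. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\psi_n^0=\chi(nx)E$ and $\psi_n^1=\chi(n(1-x))E$. Uniformly in $t$,
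\begin{equation*}
\Lambda_t(\psi_n^0)\to\beta g(0)E(0,t)>0,\qquad\Lambda_t(\psi_n^1)\to-\beta g(1)E(1,t)<0 .
\end{equation*}
Fix $c>0$ so large that $\Lambda_t(\nu+E/n+c\psi_n^0)\ge1$ for all $t$ and all large $n$. For such $n$ define
\begin{equation*}
c_n(t)=-\frac{\Lambda_t(\nu+E/n+c\psi_n^0)}{\Lambda_t(\psi_n^1)},\qquad f_n=\nu+\frac En+c\psi_n^0+c_n\psi_n^1,\qquad w_n=\frac{mf_n}{\int f_n}.
\end{equation*}
The $c_n$ are positive, smooth, periodic, and uniformly bounded. Thus $w_n$ is positive, smooth, and periodic, with $\Lambda_t(w_n)=0$. Near each end it is a multiple of $E$, so its flux vanishes there. Consequently $w_n$ solves \eqref{eq: w} and \eqref{eq: u} with
\begin{equation*}
\delta_n=\partial_tw_n-\big(\beta\partial_xw_n-(\alpha_1-\bar u)w_n\big)_x,\qquad\int\delta_n=0 .
\end{equation*}

\textbf{Step 2: the OFF state.} Let $M$ be the period map on $C(I)$ of \eqref{eq: v} with $u=\bar u$ and $\delta=0$. It is compact and strongly positive, and it preserves the integral. By the Krein-Rutman theorem, $1$ is a simple eigenvalue with a positive eigenfunction. By the Fredholm alternative, the range of $\mathrm{Id}-M$ consists of all functions with zero integral.

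Since $\int\delta_n=0$, equation \eqref{eq: v} with flow $\delta_n$ has exactly one $T$-periodic solution of each mass. Any two of these differ by a multiple of the positive homogeneous solution, so a large mass gives a positive $v_n$. If the template is independent of time, then so are $w_n$ and $\delta_n$. In that case $v_n$ is invariant under time shifts, by uniqueness.

\textbf{Step 3: convergence.} Since $\sup_t\|f_n-\nu\|_2\to0$, we have
\begin{equation*}
\epsilon_n:=\sup_t\Big\|\frac{w_n}{\int gw_n}-\frac{\nu}{\int g\nu}\Big\|_2\to0 .
\end{equation*}
Let $z_n$ and $z$ solve \eqref{eq: lin} with profiles $w_n$ and $\nu$ and the same datum $z^0$. By \eqref{eq: heat} with $p=2$, on bounded time intervals
\begin{equation*}
\|z_n(t)-z(t)\|_X\le C\int_0^t(t-s)^{-3/4}\big(\|z_n(s)-z(s)\|_X+\epsilon_n\|z^0\|_X\big)\dd s,
\end{equation*}
with $C$ independent of $n$ and $z^0$. The singular Gronwall inequality gives $\|z_n(t)-z(t)\|_X\le C\epsilon_n\|z^0\|_X$. \qed

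\subsection{Proof of Lemma~\ref{lem: template}(i)}\label{App: ratchet}
\textbf{Step 1: the template.} Choose $x_1,x_2\in(0,1)$ with $(g'/g)(x_1)<(g'/g)(x_2)$. Fix a small $\sigma_1>0$ with $x_j+\sigma_1<1$ and $g(x_2+\sigma_1)g(x_1)>g(x_1+\sigma_1)g(x_2)$. Take smooth probability densities $\varphi_1,\varphi_2$ with disjoint supports near $x_1,x_2$, and let
\begin{equation*}
G_j(\sigma)=\int g(x)\varphi_j(x-\sigma)\,\dd x,\qquad0\le\sigma\le\sigma_1 .
\end{equation*}
If the supports are small enough, their translates stay inside $(0,1)$ and
\begin{equation*}
\mu:=\frac{G_2(\sigma_1)G_1(0)}{G_1(\sigma_1)G_2(0)}>1 .
\end{equation*}
Choose smooth $4$-periodic functions $\sigma(\tau)\in[0,\sigma_1]$ and $\theta(\tau)\in[0,1]$ such that
\begin{equation*}
\theta=1\text{ on }[0,1],\qquad\sigma=\sigma_1\text{ on }[1,2],\qquad\theta=0\text{ on }[2,3],\qquad\sigma=0\text{ on }[3,4].
\end{equation*}
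For small $\varepsilon>0$, put $\tau=t/\varepsilon$, $T=4\varepsilon$, $\phi_j(x,\tau)=\varphi_j(x-\sigma(\tau))$, and
\begin{equation*}
\bar u=-\sigma'(\tau)/\varepsilon,\qquad\nu=\theta\phi_1+(1-\theta)\phi_2 .
\end{equation*}
In the time $\tau$, \eqref{eq: lin} reads $z_\tau=\varepsilon\beta z_{xx}-(\sigma'+\varepsilon\alpha_1)z_x+\varepsilon q\nu$. All constants below are independent of $\varepsilon$ and of the period index $n$.

\textbf{Step 2: decomposition.} Let $\mathbf e=(G_2(0)/G_1(0),1)$, and let $z$ be the solution with $z^0=\mathbf e_1\varphi_1-\varphi_2\in X$. Define $A=(A_1,A_2)$ and $\rho$ by
\begin{equation*}
A(0)=\mathbf e,\qquad A'=\varepsilon q\,(\theta,\theta-1),\qquad z=A_1\phi_1-A_2\phi_2+\rho .
\end{equation*}
Then $\rho$ vanishes initially and at both ends, and
\begin{equation*}
\rho_\tau=\varepsilon\beta\rho_{xx}-(\sigma'+\varepsilon\alpha_1)\rho_x+\varepsilon(\beta\partial_x^2-\alpha_1\partial_x)(A_1\phi_1-A_2\phi_2).
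\end{equation*}
Since $\alpha_1'\le0$, Lemma~\ref{lem: Kato} gives
\begin{equation}\label{eq: rho}
\frac{\dd}{\dd\tau}\|\rho\|_1\le C\varepsilon|A| .
\end{equation}
The constraint $\int gz=0$ says that $J:=A_1G_1(\sigma)-A_2G_2(\sigma)$ equals $-\int g\rho$. Hence $|J|\le C\|\rho\|_1$. Differentiating the definition of $J$ and eliminating $q$, we get
\begin{equation}\label{eq: A}
A'=\Big(J'-\sigma'\big(A_1G_1'(\sigma)-A_2G_2'(\sigma)\big)\Big)\mathbf b,\qquad\mathbf b=\frac{(\theta,\theta-1)}{\theta G_1(\sigma)+(1-\theta)G_2(\sigma)} .
\end{equation}

Let $\Psi(\tau)$, with $\Psi(0)=\mathrm{Id}$, be the fundamental matrix of \eqref{eq: A} with the term $J'$ deleted. It does not depend on $\varepsilon$. Solutions of this homogeneous system conserve $A_1G_1(\sigma)-A_2G_2(\sigma)$, which is zero for the solution starting at $\mathbf e$. For that solution:
\begin{itemize}
\item on $[0,1]$, $A_2=1$ is constant and $A_1$ ends at $G_2(\sigma_1)/G_1(\sigma_1)$;
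\item on $[2,3]$, $A_1$ is constant and $A_2$ ends at $\mu$;
\item on $[1,2]$ and $[3,4]$, both components are constant.
\end{itemize}
Thus $\Psi(4)\mathbf e=\mu\mathbf e$.

\textbf{Step 3: an invariant cone.} Put $a_n=A_2(4n)$, $b_n=\|\rho(4n)\|_1$, and $R_n=\max_{[4n,4n+4]}\|\rho\|_1$. The bound on $J$ gives $A(4n)=a_n\mathbf e+O(b_n)$. Apply variation of constants to \eqref{eq: A}, and integrate the term containing $J'$ by parts. This is possible because $\Psi^{-1}\mathbf b$ is $C^1$, and it gives
\begin{equation*}
A(4n+\tau)=a_n\Psi(\tau)\mathbf e+O(R_n),\qquad0\le\tau\le4 .
\end{equation*}
By \eqref{eq: rho}, $R_n\le b_n+C\varepsilon(|a_n|+R_n)$. For small $\varepsilon$ it follows that
\begin{equation*}
b_{n+1}\le(1+C\varepsilon)b_n+C\varepsilon|a_n|,\qquad|a_{n+1}-\mu a_n|\le Cb_n+C\varepsilon|a_n| .
\end{equation*}
Fix $\mu_1\in(1,\mu)$. If $\varepsilon$ is small, $a_n>0$, and $b_n\le\sqrt\varepsilon\,a_n$, then
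\begin{equation*}
a_{n+1}\ge(\mu-C\sqrt\varepsilon)a_n\ge\mu_1a_n,\qquad b_{n+1}\le\sqrt\varepsilon(1+C\sqrt\varepsilon)a_n\le\sqrt\varepsilon\,a_{n+1}.
\end{equation*}
Since $a_0=1$ and $b_0=0$, these inequalities hold for all $n$. The supports of $\varphi_1$ and $\varphi_2$ are disjoint, so
\begin{equation*}
\|\Phi_{\bar u,\nu}(T)^nz^0\|_X\ge\|\Phi_{\bar u,\nu}(T)^nz^0\|_1\ge a_n-b_n\ge(1-\sqrt\varepsilon)\mu_1^n .
\end{equation*}
The spectral radius is therefore at least $\mu_1$. This exceeds $\e^{\gamma T}=\e^{4\gamma\varepsilon}$ for small $\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem: template}(ii)}\label{App: stationary}
Suppose that $g(x_0)<g(1)$ for some $x_0\in(0,1)$. The case $g(x_0)<g(0)$ is symmetric, with the sign of $\bar u$ reversed. For $\operatorname{Re}s>0$ define
\begin{equation*}
H(x,s)=\int_0^{1-x}\e^{-s\tau}g(x+\tau)\,\dd\tau .
\end{equation*}
Let $L=1-x_0$ and $s_n=s+2\pi\mathrm in/L$. By integration by parts and the Riemann-Lebesgue lemma,
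\begin{equation*}
s_nH(x_0,s_n)\to g(x_0)-g(1)\e^{-sL}
\end{equation*}
locally uniformly in $s$. The limit vanishes at $s=L^{-1}\log(g(1)/g(x_0))>0$. By Hurwitz's theorem, $H(x_0,\cdot)$ has a zero in $\operatorname{Re}s>0$. By the same theorem, we can fix a smooth probability density $\nu$, supported close to $x_0$, such that $H_0(s)=\int\nu H(\cdot,s)$ has a zero $s_*$ with $\operatorname{Re}s_*>0$. Neither function vanishes identically, since both are positive for real $s$.

Take $\bar u=-1/\varepsilon$. For $\operatorname{Re}s>0$, let $Z_s$ solve
\begin{equation*}
sZ-\varepsilon\beta Z''+(1+\varepsilon\alpha_1)Z'=\nu,\qquad Z(0)=Z(1)=0 .
\end{equation*}
The eigenvalues $s$ of the homogeneous problem are real and negative, so $H_\varepsilon(s)=\int gZ_s$ is holomorphic in $\operatorname{Re}s>0$. Let
\begin{equation}\label{eq: SDE}
\dd\xi_\tau=(1+\varepsilon\alpha_1(\xi_\tau))\,\dd\tau+\sqrt{2\varepsilon\beta}\,\dd W_\tau,
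\end{equation}
where $W$ is a Brownian motion, and let $\vartheta$ be the exit time from $(0,1)$. The Feynman-Kac formula for the adjoint problem, with $\xi_0$ of law $\nu$, gives
\begin{equation*}
H_\varepsilon(s)=\mathbb E\int_0^\vartheta\exp\Big(-s\tau+\varepsilon\int_0^\tau\alpha_1'(\xi_r)\,\dd r\Big)g(\xi_\tau)\,\dd\tau .
\end{equation*}
As $\varepsilon\to0$, almost surely $\xi_\tau\to\xi_0+\tau$ and $\vartheta\to1-\xi_0$. The integrand is bounded by $\|g\|_\infty\e^{-\tau\operatorname{Re}s}$. By dominated convergence and Vitali's theorem, $H_\varepsilon\to H_0$ locally uniformly. Hence $H_\varepsilon$ has zeros $s_\varepsilon\to s_*$.

The function $z=\e^{s_\varepsilon t/\varepsilon}Z_{s_\varepsilon}$ is nonzero and satisfies $\int gz=0$. It solves the differential equation in \eqref{eq: lin} with $q=\varepsilon^{-1}\e^{s_\varepsilon t/\varepsilon}$. Since the constraint determines $q$, it is a complex solution of \eqref{eq: lin}. Taking $T=1$, the spectral radius is at least $\exp(\operatorname{Re}s_\varepsilon/\varepsilon)$, which tends to infinity. \qed

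\subsection{Proof of Proposition~\ref{prop: sharp}}\label{App: sharp}
It suffices to find a template and $z^0\in X$ such that
\begin{equation}\label{eq: goal}
\|\Phi_{\bar u,\nu}(t_1)z^0\|_1>c\,\e^{-\kappa t_1}\|z^0\|_1 .
\end{equation}
Indeed, by Lemma~\ref{lem: realization} this strict inequality then holds for a positive regime $\bar w$. By differentiability of $\mathcal P_{t_1}$, the solution with $w^0=\bar w^0+az_x^0$ has the required properties for small $a>0$.

Let $\eta=1/40$, and let $\varphi$ be a smooth probability density supported in $[-\eta,\eta]$. Take a smooth $\frac14$-periodic function $p:\mathbb R\to[\frac14,\frac34]$ with $p(\tau)=\frac12+\tau$ for $|\tau|\le2\eta$. With $\tau=t/\varepsilon$, set
\begin{equation*}
\bar u=-1/\varepsilon,\qquad\nu=\varphi(x-p(\tau)),\qquad z^0=\varphi(x-\tfrac12)-\varphi(x-\tfrac14).
\end{equation*}
Then $z^0\in X$ and $\|z^0\|_1=2$. Since $g$ and $\alpha_1'$ are constant, $q=-\beta[z_x]$ on $X$. Thus $f=\e^{\kappa t}z$ solves
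\begin{equation*}
f_t=\beta f_{xx}-\big((\alpha_1-\bar u)f\big)_x+\beta\big(f_x(0,t)-f_x(1,t)\big)\nu,\qquad f(0,t)=f(1,t)=0 .
\end{equation*}
This is the forward equation of the diffusion \eqref{eq: SDE}, restarted with the current law $\nu$ whenever it reaches an end of $I$; compare \cite{BenAri}. Its Duhamel series is the expansion in the number of restarts. Hence $f$ is the difference of the densities of two such processes $\xi^0$ and $\xi^1$, with initial densities $\varphi(x-\frac12)$ and $\varphi(x-\frac14)$.

Call a flight between restarts \emph{good} if it stays within $\eta$ of motion at unit speed, until it ends or one unit of time $\tau$ has passed. For small $\varepsilon$, the Gaussian tail bound shows that a flight fails to be good with conditional probability at most $C\e^{-c_0/\varepsilon}$, where $c_0>0$.

We claim that, as long as all flights are good, the quantity $\xi^j_\tau-\tau+j/4$ is within $\eta$ of $\frac12\mathbb Z$ at the start of each flight. It is then within $2\eta$ of $\frac12\mathbb Z$ at all times. The claim holds initially. A good flight starts in $[\frac14-\eta,\frac34+\eta]$, so it ends at $x=1$ after a time between $\frac15$ and $\frac45$. If the claim holds for this flight, its final time is $\tau=j/4+n/2+d$, with $n\in\mathbb Z$ and $|d|\le2\eta$. Then $p(\tau)=\frac12+d$, so $p(\tau)-\tau+j/4\in\frac12\mathbb Z$. The claim therefore holds for the next flight.

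Since $4\eta<\frac14$, the two processes are confined to disjoint deterministic sets as long as all flights are good. At most $1+5t_1/\varepsilon$ good flights are needed to reach $\tau=t_1/\varepsilon$. Therefore
\begin{equation*}
\|f(t_1)\|_1\ge2-C(1+5t_1/\varepsilon)\e^{-c_0/\varepsilon}\to2\quad\text{as }\varepsilon\to0,
\end{equation*}
which proves \eqref{eq: goal}. \qed

\end{document}
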